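# A Finite-Sample Wilks Inequality for Bounded Means and Ambiguity Sets in Distributional Utility Preference Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributional utility preference robust optimization (DUPRO), the ambiguity set amounts to a confidence region for the mean of a bounded random vector. Chi-square and bootstrap regions are justified only asymptotically, whereas regions based on concentration inequalities remain too large in the limit. We show that the chi-square calibration can be kept at every sample size. Suppose that $N$ independent observations with a common mean lie in a known compact convex set of dimension $d$. Add $C_0d$ least favourable pseudo-observations to the empirical likelihood region, retain the threshold $\chi^2_{d,1-\alpha}$, and enlarge the region by $O(d/N)$. The resulting set has coverage at least $1-\alpha$ for every $N$, every $\alpha\le1/2$ and every distribution. The constant $C_0$ is absolute but is not evaluated, and the order $d$ cannot be reduced in this construction. For i.i.d. data and fixed $d$, the set is asymptotically exact when the covariance is nonsingular, and it attains the optimal large-deviation limit when $\alpha$ is exponentially small. We also prove an explicit version: for $\alpha\le0.08$, the classical chi-square ellipsoid becomes valid once each directional bound is widened by $12\chi^2_{d,1-\alpha}/N$ times the range in that direction. Both sets give finite-sample guarantees for DUPRO.

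## 1 Introduction

Preference robust optimization protects a decision against incomplete knowledge of the decision maker's (DM's) utility function [4, 12]. Hu, Zhang, Xu and Zhang [13] extend it to a DM whose preferences fluctuate. They describe the DM by a random piecewise linear utility function, observe a sample of its increments, and maximize the worst-case mean utility over an ambiguity set. The robust value is a guarantee on the true mean utility whenever the set contains the true mean of the increments.

The difficulty is to choose the size of the set. The ellipsoid radius in [13, Proposition 1] involves the inverse of the unknown covariance matrix and applies beyond an unspecified sample size. It is so large that the robust value drops to zero in the tests reported there. The authors point to the absence of a workable rule for the radius and turn to the Tukey-depth bootstrap of Yeh and Singh [26]. The theory of that method, including its refinement by Wei and Lee [25], is asymptotic. The next example shows what asymptotic calibration can miss.

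**Example 1.** Mira is choosing between flats $A$ and $B$. Flat $B$ always gives her utility $0.5$. Flat $A$ usually gives $0.51$, but gives $0$ in a state of probability $0.04$, so its mean utility is below $0.49$. With probability $0.96^{50}\approx0.13$, fifty observations all miss the rare state. Every resample then coincides with the sample, and the sample variance vanishes. A set built from either certifies $0.51$ for $A$, whatever its nominal level. If the rare state has probability $2/N$, a false certificate is issued about as often at every large sample size $N$.

Some correction of order $1/N$ is therefore needed. The question is whether such a correction is also sufficient, uniformly over all distributions and without changing the asymptotic threshold.

The same question arises throughout data-driven distributionally robust optimization (DRO). Owen [18] proves Wilks' theorem for the empirical likelihood of a mean. Lam [15] and Duchi et al. [9] use this type of limit to calibrate divergence balls. Van Parys et al. [23] show that relative entropy balls are optimal when the failure probability decays exponentially. Finite-sample radii are available for moment sets [8], multinomial likelihood ratios [1] and likelihood ratios under moment constraints [2]. These come from concentration or mixture arguments and do not reach the chi-square quantile. Pinelis [19] bounds Hotelling's statistic by a constant multiple of the chi-square tail, under symmetry. Anastasiou and Reinert [3] bound the approximation error in the parametric Wilks theorem under regularity conditions.

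More is known for a scalar mean. Romano and Wolf [21], Austern and Mackey [5], and Martinez-Taboada and Ramdas [16] construct intervals that are both valid and asymptotically efficient. Vlassis and Thomas [24] prove Gaffke's conjecture [10] that the Bayesian bootstrap is valid after one extreme observation is added, and Ming et al. [17] establish its efficiency. For binomial data, Zubkov and Serov [27] show that shifting the count by one turns the likelihood ratio approximation into an inequality. These results concern one direction fixed in advance. An ambiguity set must cover all directions simultaneously, and we know of no corresponding result for general bounded vectors.

Our contributions are the following. In each, the observations have a common mean and lie in a known compact convex set of dimension $d$.

- We prove a finite-sample Wilks inequality (Theorem 1). After a penalty of weight $C_0d$, the empirical likelihood ratio statistic of independent observations exceeds $\chi^2_{d,1-\alpha}$ with probability at most $\alpha$, for all $N$ and all $\alpha\le1/2$. The weight depends on neither $N$, $\alpha$ nor the distribution. The inequality yields a convex ambiguity set with guaranteed coverage (Theorem 2).

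- We show that, for i.i.d. data, this single set matches both asymptotic theories: the chi-square ellipsoid for fixed $\alpha$ and nonsingular covariance, and the relative entropy ball for exponentially small $\alpha$ (Proposition 1). A weight of smaller order than $d$ fails (Proposition 2).

- For $\alpha\le0.08$, we give an explicit rule for the ellipsoid: use squared radius $\chi^2_{d,1-\alpha}/N$ and add a margin of $12\chi^2_{d,1-\alpha}/N$ (Theorem 3).

The proofs start from the leave-one-out identity of Stein's method [22] and the chi-square Stein equation [11]. We claim no novelty for that identity or for its use as a dual certificate. Controlling leave-one-out optimizers through a trace is familiar in learning theory [14], and pseudo-observations appear in [7, 10]. The new step is a penalty whose contribution to Stein's identity dominates all remainders for each individual data set, so that no error probability is left over.

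Section 2 recalls the model. Section 3 proves the Wilks inequality, and Section 4 constructs the ambiguity sets. Section 5 quantifies their conservatism, and Section 6 concludes.

## 2 Random utility functions and the DUPRO model

In [13], the attribute scales are divided into $I$ intervals in total. A normalized additive piecewise linear utility function is determined by its vector $V$ of increments, which lies in the simplex of $\mathbb R^I$. It can be written as
$$U(x;V)=f(x)^TV,$$
where each component of $f(x)\in[0,1]^I$ is the fraction of an interval that lies below the corresponding attribute level. Let the ambiguity set consist of all distributions whose mean belongs to a set $\mathfrak C$. For a compact feasible set $\mathfrak X$, the model is
$$\hat\vartheta:=\max_{x\in\mathfrak X}\ \min_{v\in\mathfrak C}f(x)^Tv.\tag{DUPRO}$$

We allow a general support set. For the simplex, $d=I-1$.

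**Assumption 1.** The observations $V^1,\dots,V^N$ take values in a known compact convex set $\mathcal V$ of dimension $d\ge1$, and $\mathbb E[V^i\mid V^j,\ j\ne i]=\mu$ for every $i$.

Independent observations with mean $\mu$ satisfy the assumption, whether or not they are identically distributed. Their covariance may be singular.

Let $Y_i=V^i-\mu$. Let $\bar V$ be the sample mean and $S$ the sample covariance matrix with divisor $N$. Write $q$ for the $(1-\alpha)$-quantile of $\chi^2_d$, and set
$$w=q/2,\qquad \mathfrak E=\{\bar V+S^{1/2}z:\ z^Tz\le q/N\}.$$
For $\theta$ in the linear space parallel to $\mathcal V$, define
$$a_+(\theta)=\max_{v\in\mathcal V}\theta^T(v-\mu)\ge0,\qquad a_-(\theta)=\min_{v\in\mathcal V}\theta^T(v-\mu)\le0 .$$
Throughout, $0<\alpha\le1/2$. The constants denoted by $C$ or implied by $O(\cdot)$ in proofs are absolute.

## 3 A finite-sample Wilks inequality

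### 3.1 A leave-one-out criterion

For $z\ge0$, let
$$g_0(z)=\frac12\int_{-1}^0(1+u)^{d/2-1}e^{-zu}\,du,\qquad g_1(z)=\frac12\int_0^\infty(1+u)^{d/2-1}e^{-zu}\,du,$$
with $g_1(0)=\infty$, and let
$$G=\min\{\alpha g_0,\ (1-\alpha)g_1\}.$$
For $\iota=0,1$, write $\langle\cdot\rangle_\iota$ for the average over $u$ under the normalized integrand of $g_\iota(z)$. Thus $g_\iota(z-\delta)/g_\iota(z)=\langle e^{u\delta}\rangle_\iota$.

**Lemma 1.** *The following assertions hold.*

(i) *We have*
$$2z\langle1+u\rangle_0-d=-\frac1{g_0(z)},\qquad 2z\langle1+u\rangle_1-d=\frac1{g_1(z)},\tag{1}$$
$$z\langle u+u^2\rangle_\iota=1+(1+d/2)\langle u\rangle_\iota .\tag{2}$$

(ii) *$G=\alpha g_0$ on $[0,w]$ and $G=(1-\alpha)g_1$ on $[w,\infty)$. The ratio $G/g_0$ is nonincreasing, and $g_0\ge1/d$. The derivative of $\log G$ lies in $[0,1]$ below $w$ and equals $-\langle u\rangle_1$ above $w$.*

(iii) *We have $w\ge d/6$. For $z\ge w$, $\langle u\rangle_1\le9$ and $z\langle u+u^2\rangle_1\le15d$.*

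*Proof.* For (i), integrate the derivatives of $(1+u)^{d/2}e^{-zu}$ and $u(1+u)^{d/2}e^{-zu}$.

For (ii), a change of variables gives $g_0(z)/g_1(z)=\mathbb P(\chi^2_d\le2z)/\mathbb P(\chi^2_d>2z)$. This ratio increases and equals $(1-\alpha)/\alpha$ at $w$. Moreover, $g_0(0)=1/d$ and $(\log g_\iota)'=-\langle u\rangle_\iota$.

For (iii), the median of a unit-scale gamma variable with shape $d/2$ exceeds $d/2-1/3$ [6], so $w\ge d/6$. Then (2) gives $\langle u\rangle_1+\langle u\rangle_1^2\le6+9\langle u\rangle_1$, whence $\langle u\rangle_1\le9$. Substituting this into (2) gives the last bound. $\square$

Suppose that an objective function built from the data has a maximizer $\hat\theta$ and maximum value $W\ge0$, and let $\varphi$ be a further statistic. Assume that $\hat\theta$ and $\varphi$ are bounded and that all three are Borel. A superscript $(i)$ indicates that observation $i$ has been deleted. Define
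$$a_i=\hat\theta^TY_i,\quad b_i=(\hat\theta^{(i)})^TY_i,\quad \delta_i=W-W^{(i)},\quad R_i=\frac{G(W^{(i)})}{G(W)},$$
$$Z=\sum_{i=1}^N\varphi^{(i)}b_iR_i,\qquad \mathcal E=\{\min(W,W^{(1)},\dots,W^{(N)})\ge w\}.$$

**Lemma 2.** *Under Assumption 1, suppose that*
$$Z\ge-1/g_0(W)\ \text{ outside }\mathcal E,\qquad Z\ge1/g_1(W)\ \text{ on }\mathcal E.\tag{3}$$
*Then $\mathbb P(\mathcal E)\le\alpha$.*

*Proof.* The $i$-th term of $G(W)Z$ is the inner product of $Y_i$ with a bounded function of the other observations. Hence $\mathbb E[G(W)Z]=0$. By (3) and Lemma 1(ii), $G(W)Z\ge\mathbf 1_{\mathcal E}-\alpha$. $\square$

From now on, averages are evaluated at $z=W$ unless stated otherwise. Since $G/g_0$ is nonincreasing,
$$b_iR_i\ge b_i\langle e^{u\delta_i}\rangle_0\ \text{ if }b_i\delta_i\ge0,\qquad R_i=\langle e^{u\delta_i}\rangle_1\ \text{ on }\mathcal E.\tag{4}$$

### 3.2 Stability of a penalized likelihood

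In this subsection, $\mu$ is in the relative interior of $\mathcal V$, whose dimension may be any positive integer up to $d$. Fix a weight $\nu\ge10^4$ and put $a_j(\theta)=\theta^TY_j$. We treat $+$ and $-$ as two additional indices of weight $\nu$, and write
$${\sum}^*c_j=\sum_{j=1}^Nc_j+\nu c_++\nu c_- .$$
Unstarred sums run over the observations only. Consider
$$Q(\theta)={\sum}^*\log(1+a_j(\theta))-2\nu a_+(\theta)$$
on the bounded open set $\{a_->-1\}$.

The function $a_+$ is convex, $a_-$ is concave, and $\log(1+a)-2a$ is concave and decreasing for $a\ge0$. Thus $Q$ is concave. It tends to $-\infty$ at the boundary, and $Q(0)=0$. Let $\hat\theta$ be its maximizer of least Euclidean norm, which is a Borel function of the data, and let $W=Q(\hat\theta)$.

We use the even functions
$$k(z)=2(\cosh z-1),\qquad p(z)=2|\sinh z-z|.$$
They satisfy
$$k\ge z^2,\quad |k'|=2\cosh(z/2)\sqrt k,\quad |p'|=\tanh(|z|/2)\,|k'|,\quad p\le\min(1,|z|)\,k.\tag{5}$$
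With every $a_j$ evaluated at $\hat\theta$, define
$$\ell_j=\log(1+a_j),\quad s_j=\frac{a_j}{1+a_j},\quad m_j=\ell_j-s_j\ge0,\quad k_j=a_j-s_j=k(\ell_j),$$
$$D={\sum}^*k_j,\quad H={\sum}^*p(\ell_j),\quad \varphi=1+\frac{2H}D,\quad \xi=\max(\ell_+,-\ell_-),\quad \eta=e^\xi-1,$$
where $0/0=0$. Then $|\ell_j|\le\xi$ and $1\le\varphi\le1+2\min(1,\xi)$. The factor $\varphi$ corrects for skewness, and it is what allows $\nu$ to be independent of $\alpha$.

Differentiating $Q(c\hat\theta)$ at $c=1$ gives $\sum^*s_j=2\nu a_+$. We also have $2m_j-k_j=2(\ell_j-\sinh\ell_j)$ and $\eta=\max(a_+,-s_-)$. Consequently
$$W={\sum}^*m_j,\qquad \sum s_i\ge\nu\eta,\qquad \sum a_i=D+\nu(a_+-a_-),\qquad \varphi D\ge2W+H.\tag{6}$$
Evaluating the full and deleted objectives at each other's maximizers gives
$$\log(1+b_i)\le\delta_i\le\ell_i.\tag{7}$$

The next lemma measures the effect of a deletion in terms of
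$$t_i=\frac{a_i-b_i}{1+a_i},\qquad \Delta_i=|\xi^{(i)}-\xi|,\qquad \bar\xi_i=\max(\xi,\xi^{(i)}),\qquad \Gamma=\sum\Delta_i^2 .$$

**Lemma 3.** *For every data set,*

(i) *$\nu\Delta_i^2\le t_i\le\min(1,2\bar\xi_i)$ and $\sum t_i\le4d$;*

(ii) *$\sum\bar\xi_it_i\le8(d\xi+\Gamma)$ and $\sum t_i\le d-\nu\Gamma+48(d\xi+\Gamma)$;*

(iii) *$\sum(|a_i|+|s_i|)\,|\varphi^{(i)}-\varphi|\le C(d\eta+\Gamma)$.*

*Proof.* Fix $i$, and let $a_j',\ell_j'$ denote values at $\hat\theta^{(i)}$, so that $a_i'=b_i$. Let $F(c)$ be the formula for $Q$ with every $a_j$, including $a_\pm$, replaced by $(1-c)a_j+ca_j'$. The convexity properties above give
$$F(c)\le Q\big((1-c)\hat\theta+c\hat\theta^{(i)}\big)\le F(0).$$
Hence $F'(0)\le0$. By the same argument, the function with term $i$ removed has a nonnegative derivative at $c=1$. Subtracting the two derivatives yields
$${\sum_{j\ne i}}^*\frac{(a_j'-a_j)^2}{(1+a_j)(1+a_j')}={\sum_{j\ne i}}^*k(\ell_j'-\ell_j)\le t_i.\tag{8}$$
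Since $t_i=1-e^{\ell_i'-\ell_i}\le\min(1,2\bar\xi_i)$, the first assertion of (i) follows. In particular, $\Delta_i\le1/100$ and $|\ell_j'-\ell_j|\le1$ for $j\ne i$.

For $j\le N$, put
$$r_j=e^{\ell_j'-\ell_j}-1=(\hat\theta^{(i)}-\hat\theta)^TY_j/(1+a_j).$$
The vector $r$ belongs to the column space of the matrix with rows $Y_j^T/(1+a_j)$. This space does not depend on $i$. Let $h_1,\dots,h_N$ be the diagonal entries of the orthogonal projector onto it. Then $\sum h_i\le d$ and $t_i^2=r_i^2\le h_i\sum_jr_j^2$.

Let $M=\exp\min(1,2\bar\xi_i)$. For $j\neq i$ we have $r_j^2\le Mk(\ell_j'-\ell_j)$, so (8) gives
$$t_i^2\le h_i\,(t_i^2+Mt_i-\nu\Delta_i^2).$$
Therefore $t_i\le4h_i$, which completes (i). The arithmetic–geometric mean inequality also gives
$$t_i+\nu\Delta_i^2\le h_i+(M-1+t_i)t_i\le h_i+6\bar\xi_it_i.\tag{9}$$

If $\xi^{(i)}\le2\xi$, then $\bar\xi_it_i\le8\xi h_i$. Otherwise $\bar\xi_i\le2\Delta_i$, and $\bar\xi_it_i\le8\Delta_i^2$. Summing these bounds and (9) proves (ii).

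For (iii), we may assume $\xi>0$. An index with $\xi^{(i)}>2\xi$ contributes $O(\Delta_i^2)$, since both factors are $O(\Delta_i)$. For any other index, put $\omega=\min(1,2\xi)$. By (5), (8) and the Cauchy–Schwarz inequality,
$$|D^{(i)}-D|\le T,\qquad |H^{(i)}-H|\le\omega T,\qquad T:=k_i+Ce^{\xi/2}\big(\sqrt D+\sqrt{D^{(i)}}\big)\sqrt{t_i}.$$
Both $H/D$ and $H^{(i)}/D^{(i)}$ are at most $\omega$. Hence
$$|\varphi^{(i)}-\varphi|\le\frac{4\omega T}{\max(D,D^{(i)})}\le C\omega\Big(\frac{k_i}D+e^{\xi/2}\sqrt{\frac{t_i}D}\Big).$$
Both $|a_i|$ and $|s_i|$ are at most $\min(\eta,e^{\xi/2}\sqrt{k_i})$. By (i) and Cauchy–Schwarz, these indices contribute at most $C\omega(\eta+e^\xi\sqrt d)\le C\eta\sqrt d$. $\square$

The leading term of the second bound in (ii) is exactly $d$. This is what produces the correct degrees of freedom below.

### 3.3 The main inequality

For $\tau>0$, define
$$\Lambda_\tau=\sup_{\theta:\ a_-(\theta)>-1}\Big\{\sum_{i=1}^N\log(1+\theta^TY_i)+\tau\log(1+a_-(\theta))-\tau a_+(\theta)\Big\}.$$
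Without the last two terms, this is the dual form of the nonparametric log-likelihood ratio for the mean of a distribution on $\mathcal V$.

**Theorem 1 (Finite-sample Wilks inequality).** *There is an absolute constant $C_0$ such that, under Assumption 1, for all $N\ge1$, $d\ge1$, $\alpha\in(0,1/2]$ and $\tau\ge C_0d$,*
$$\mathbb P\big(2\Lambda_\tau>\chi^2_{d,1-\alpha}\big)\le\alpha .$$

*Proof.* Replace $\mathcal V$ by the closed convex hull of the supports of the observations. This can only increase $\Lambda_\tau$, and it places $\mu$ in the relative interior. If the hull is a point, then $\Lambda_\tau=0$. Otherwise we use Section 3.2 with $\nu=C_1d$, where $C_1\ge10^4$ is a sufficiently large absolute constant. The constants $C$ below do not depend on $C_1$.

If $\tau\ge2\nu+1$, the objective defining $\Lambda_\tau$ is at most $Q-a_+$. Since $\log(1+\theta^TY_i)\le a_+(\theta)$, we have $\Lambda_\tau\le\min(W,W^{(1)},\dots,W^{(N)})$. It therefore suffices to verify (3).

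Call $i$ *exceptional* if $b_i\delta_i<0$. By (7), this forces $b_i<0<\delta_i\le a_i$. For every $i$, (7) also shows that
$$b_ie^{-\delta_i}\ \text{ lies between }\ s_i-t_i\ \text{ and }\ s_i-t_i/(1+b_i).\tag{10}$$

**Case 1: $\xi\le1/100$.** Here $\bar\xi_i\le1/50$, $t_i\le2\bar\xi_i$, and
$$b_i=a_i-t_i+O(\bar\xi_it_i),\quad \delta_i=\ell_i+O(t_i),\quad a_i,s_i=\ell_i+O(\ell_i^2),\quad \ell_i^2=2m_i+O(\xi m_i).$$
Put $\beta=\langle1+u\rangle_0\in[0,1]$. By (1), $2W\beta\le d$. Since $0\le1+u\le1$ in this average,
$$\langle e^{u\delta_i}\rangle_0=e^{-\delta_i}\big(1+\beta\delta_i+O(\beta\delta_i^2)\big).$$
For a nonexceptional index, (4) and (10) thus give
$$b_iR_i\ge s_i-t_i+2\beta m_i-C(\beta\xi m_i+\bar\xi_it_i).\tag{11}$$

On $\mathcal E$ we have $R_i\ge1+\langle u\rangle_1\delta_i$. When $\delta_i\le0$, we also have $R_i\le1+\langle u\rangle_1\delta_i+\langle u^2\rangle_1\delta_i^2/2$. Both moments are bounded by Lemma 1(iii). Hence, on $\mathcal E$, a nonexceptional index satisfies
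$$b_iR_i\ge a_i-t_i+2\langle u\rangle_1m_i-C\big(\langle u+u^2\rangle_1\xi m_i+\bar\xi_it_i\big).\tag{12}$$

For an exceptional index, $a_i$, $b_i$ and $\delta_i$ are $O(t_i)$. As $\log G$ is $9$-Lipschitz, $b_iR_i=a_i-t_i+O(t_i^2)$. So (11) holds for all indices, and so does (12) on $\mathcal E$.

Multiply these inequalities by $\varphi^{(i)}\in[1,3]$ and sum. The error terms total $O(d\xi+\Gamma)$, by $\sum m_i\le W$, $2W\beta\le d$, Lemma 1(iii) and Lemma 3(ii). The main terms are $O(|a_i|+t_i)$, and $|\varphi^{(i)}-\varphi|\le2\bar\xi_i$. By Lemma 3(ii)–(iii), replacing $\varphi^{(i)}$ by $\varphi$ in them costs another $O(d\xi+\Gamma)$. Finally, (6) gives $2\sum m_i\ge2W-3\nu\xi^2$.

From (11), (6) and Lemma 3(ii), we obtain
$$\begin{aligned}Z&\ge\varphi\big(\nu\xi+2W\beta-3\nu\xi^2-d+\nu\Gamma\big)-C(d\xi+\Gamma)\\&\ge-\frac1{g_0(W)}+\frac\nu2(\xi+\Gamma)-C(d\xi+\Gamma).\end{aligned}$$
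The second line uses (1) and $(\varphi-1)/g_0(W)\le2d\xi$.

On $\mathcal E$, (12) similarly gives
$$\begin{aligned}Z&\ge\varphi\big(D+\nu(a_+-a_-)+2W\langle u\rangle_1-27\nu\xi^2-d+\nu\Gamma\big)-C(d\xi+\Gamma)\\&\ge\frac1{g_1(W)}+\frac\nu2(\xi+\Gamma)-C(d\xi+\Gamma).\end{aligned}$$
Here we used (1), $\varphi D\ge2W$, $\varphi d\le d+2d\xi$ and $a_+-a_-\ge1-e^{-\xi}\ge0.99\xi$. For large $C_1$, (3) follows.

**Case 2: $\xi>1/100$.** Now $e^{\bar\xi_i}\le C\eta$ and $\Gamma\le4d/\nu\le Cd\eta$. Also
$$W\ge\nu(\xi-1+e^{-\xi})\ge\nu\xi/C.$$
For large $C_1$, it follows that $\delta_i\le\xi\le W/2$. Whenever $\delta_i>0$, Lemma 1(ii)–(iii) then gives $\log R_i\le30d\xi/W\le1$. An exceptional index therefore has $R_i\le e$, as well as $|b_i|\le t_i$ and $s_i\le t_i$.

For a nonexceptional index, (4) gives $b_iR_i\ge b_ie^{-\delta_i}$. On $\mathcal E$ it also gives $b_iR_i\ge b_i=a_i-(1+a_i)t_i$. Together with (10), these observations show that every index satisfies
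$$b_iR_i\ge s_i-C\eta t_i,\qquad\text{and, on }\mathcal E,\quad b_iR_i\ge a_i-C\eta t_i .$$

Multiply by $\varphi^{(i)}$, sum, and apply (6) and Lemma 3. The first inequality gives $Z\ge\nu\eta-Cd\eta\ge0$. On $\mathcal E$, the second gives
$$Z\ge2W+\nu\big(p(\xi)+1-e^{-\xi}\big)-Cd\eta\ge2W+\frac{\nu\eta}C-Cd\eta\ge2W+30d$$
for large $C_1$. By (1) and Lemma 1(iii), $2W+30d\ge1/g_1(W)$.

Thus (3) holds in both cases, and we may take $C_0=2C_1+1$. $\square$

Since $\Lambda_\tau$ does not depend on $\alpha$, the theorem says that the tail of $2\Lambda_\tau$ lies below that of $\chi^2_d$ everywhere beyond the chi-square median.

## 4 Construction of the ambiguity set

### 4.1 The likelihood approach

Let $n=N+\tau$. Let $\mathfrak K$ consist of the points $\pi_0v^0+\sum_i\pi_iV^i$, where $v^0\in\mathcal V$ and $(\pi_0,\dots,\pi_N)$ is a probability vector satisfying
$$\sum_{i=1}^N\log\frac1{n\pi_i}+\tau\log\frac{\tau}{n\pi_0}\le\frac q2.\tag{13}$$
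This is Owen's region with $\tau$ pseudo-observations at a freely chosen point. It is compact and convex, as one sees by using $\pi_0v^0$ as a variable. Define
$$\mathfrak C_{\rm lik}=\Big(\mathfrak K+\frac{3\tau}N(\mathcal V-\mathcal V)\Big)\cap\mathcal V .$$
For the simplex, the enlargement is by $3\tau/N$ in the total variation distance between increment vectors.

**Theorem 2 (Coverage of the likelihood set).** *Under the conditions of Theorem 1, $\mathbb P(\mu\in\mathfrak C_{\rm lik})\ge1-\alpha$.*

*Proof.* Let $\epsilon=3\tau/N$, and suppose that $\mu\notin\mathfrak C_{\rm lik}$. By separation, there is an affine function $A$ with $A(\mathcal V)=[0,1]$ and
$$l:=A(\mu)+\epsilon<\min_{\mathfrak K}A\le\frac1n\sum A(V^i).$$
The function
$$L(\lambda)=\sum\log\big(1+\lambda(A(V^i)-l)\big)+\tau\log(1-\lambda l)$$
therefore has a maximizer $\lambda\in(0,1/l)$. By stationarity,
$$\pi_i=\frac1{n(1+\lambda(A(V^i)-l))},\qquad \pi_0=\frac\tau{n(1-\lambda l)}$$
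form a probability vector with $\sum\pi_iA(V^i)=l$. Choosing $v^0$ with $A(v^0)=0$, we see that these weights must violate (13). Hence $L(\lambda)>w$.

Put $z=\lambda\epsilon<1$ and $\theta=\lambda(1+z)\nabla A$. For every $v\in\mathcal V$,
$$1+\theta^T(v-\mu)\ge(1+z)\big(1+\lambda(A(v)-l)\big)>0,$$
and $a_+(\theta)\le2\lambda$. Therefore
$$\Lambda_\tau\ge L(\lambda)+n\log(1+z)-2\tau\lambda\ge L(\lambda)+\tau\lambda(3\log2-2)>w.$$
Theorem 1 completes the proof. $\square$

### 4.2 The ellipsoid approach

If the margin is allowed to grow with $q$, a quadratic objective suffices and the constant can be computed. Define
$$\mathfrak C_{\rm elp}=\Big(\mathfrak E+\frac{12q}N(\mathcal V-\mathcal V)\Big)\cap\mathcal V .$$

**Theorem 3 (Coverage of the ellipsoid).** *Under Assumption 1, if $q\ge d+2$, then $\mathbb P(\mu\in\mathfrak C_{\rm elp})\ge1-\alpha$ for every $N$.*

The condition holds in every dimension when $\alpha\le0.08$. Indeed, $\mathbb P(\chi_d^2>d+2)$ increases with $d$ [20] and exceeds $0.083$ at $d=1$.

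*Proof.* Let $\|\theta\|=\max(a_+(\theta),-a_-(\theta))$. By John's ellipsoid theorem, there is a quadratic form $J$ with $4\|\theta\|^2\le J(\theta)\le4d\|\theta\|^2$. Put $\Pi(\theta)=J(\theta)+(9q+5)\|\theta\|^2$, so that
$$9(q+1)\|\theta\|^2\le\Pi(\theta)\le13q\|\theta\|^2 .$$
We apply Lemma 2 with $\varphi=1$ and the strictly concave objective
$$Q(\theta)=\sum\psi(\theta^TY_j)-\tfrac12\Pi(\theta)-6.4q\|\theta\|,\qquad \psi(a)=a-a^2/2 .$$
In this proof, $\eta=\|\hat\theta\|$, $\Pi=\Pi(\hat\theta)$, and $t_i,h_i$ are redefined below. As for (6) and (7),
$$2W=\sum a_i^2+\Pi,\qquad \sum a_i=2W+6.4q\eta,\qquad \psi(b_i)\le\delta_i\le\psi(a_i)\le\tfrac12 .$$

Let $h_i$ be the diagonal entries of the projector onto the column space of the matrix with rows $Y_j^T$. Put $\zeta=\hat\theta-\hat\theta^{(i)}$ and $c_i=a_i-b_i$. Comparing directional derivatives at the two maximizers gives
$$c_i(1-a_i)\ge\sum_{j\ne i}(\zeta^TY_j)^2+J(\zeta)\ge c_i^2(1/h_i+3),$$
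with $c_i=0$ if $h_i=0$. We can thus write $c_i=t_i(1-a_i)$, where
$$0\le t_i\le\tfrac14,\qquad \sum(t_i+3t_i^2)\le\sum h_i\le d .$$

For $z\ge w\ge1+d/2$, identity (2) gives
$$z\langle u^2\rangle_1\le1,\qquad \langle u\rangle_1\le z^{-1/2}\le1,\qquad z\langle u\rangle_1\le1+w\big(\langle u\rangle_1-\langle u\rangle_1^2\big)\le1+w/4.\tag{14}$$

We drop the index $i$ in termwise estimates. If $b<0<a$, then $a+|b|\le t$. If in addition $\delta>0$ or $\mathcal E$ holds, then $R\le e^a\le1+2a$, and so
$$bR\ge a+a^2-t-t^2.\tag{15}$$

*Outside $\mathcal E$.* Here $2W\le q+1$, so $\eta\le1/3$. Put $\kappa=-\langle u\rangle_0\in[0,1]$. We claim that
$$bR\ge a-\kappa a^2-t-3t^2-\eta\big(t+2a^2+8\kappa t\big).\tag{16}$$
If $b\ge0$, then $0\le\delta\le a$, and (4) gives $bR\ge b(1-\kappa a)\ge a-t-\kappa a^2$. If $b<0<\delta$, use (15).

In the remaining case, $b<0$ and $\delta\le0$. Put $y=\max(-a,0)\le1/3$. Then $c\le4t/3\le1/3$ and $|b|\le y+c\le2/3$. We have $e^{z+z^2/2}-1\le z+2z^2$ on $[0,2/3]$. Convexity and (4) therefore give $bR\ge b-\kappa(b^2+2|b|^3)$. Now $b\ge a-t-\eta t$, and
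$$b^2+2|b|^3\le y^2+2y^3+yc(2+6y+6c)+c^2(1+2c)\le a^2+2\eta a^2+8\eta t+3t^2.$$
This proves (16).

Identity (2) gives $(d+2)\kappa\le2+W/2\le(q+9)/4$. Hence $8\kappa d\le2(q+9)(q-2)/q\le3.4q$. Summing (16), we obtain
$$Z\ge2W(1-\kappa)-d+\eta\big(6.4q-d-2(q+1)-3.4q\big)\ge-1/g_0(W).$$

*On $\mathcal E$.* Put $\bar u=\langle u\rangle_1$. We claim that
$$bR\ge a+\bar ua^2-t-t^2-\eta\big(t+(\bar u+\tfrac12\langle u^2\rangle_1)a^2\big).\tag{17}$$
There are three cases.

- If $b\ge0$, then $bR\ge b+\bar u(b^2-b^3/2)$. For $a\le1$, use $b=a-t+at\le a$ and $b^2\ge a^2-2at$. For $a>1$, use $a\le b\le5a/4$.
- If $a\le0$, then $\delta\le a$, so $R\le\min\{1,\ 1+\bar ua+\langle u^2\rangle_1a^2/2\}$. Apply this to $bR=aR-cR$.
- If $b<0<a$, use (15).

By (14) and $q\ge3$,
$$\bar u\Pi\le W^{-1/2}\sqrt{2W}\sqrt{13q}\,\eta\le3q\eta.$$
Summing (17) and using (14) again gives
$$Z\ge2W(1+\bar u)-d+\eta\big(6.4q-3q-d-3-q/4\big)\ge1/g_1(W).$$

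Both parts of (3) hold. Since $\psi(\theta^TY_i)\le\|\theta\|$, Lemma 2 shows that $Q(\theta)-\|\theta\|\le w$ for all $\theta$, with probability at least $1-\alpha$. Optimizing over the scale of $\theta$ on this event, we get
$$\sum\theta^TY_i\le6.74q\|\theta\|+\sqrt{q\Big(\sum(\theta^TY_i)^2+13q\|\theta\|^2\Big)}\quad\text{for all }\theta.$$

Normalize $a_+(\theta)-a_-(\theta)=1$. Put $\sigma^2=\theta^TS\theta\le1/4$, $\rho=\theta^T(\bar V-\mu)\le1$ and $X=N\rho-\sigma\sqrt{qN}$. If $X\ge0$, then
$$N\rho^2=\rho X+\rho\sigma\sqrt{qN}\le X+N\rho^2/8+q/2 .$$
Since $\sum(\theta^TY_i)^2=N\sigma^2+N\rho^2$, it follows that
$$X/q\le6.74+\sqrt{13+(8X/q+4)/7}.$$
This forces $X<12q$. Comparing support functions gives $\mu\in\mathfrak C_{\rm elp}$. $\square$

## 5 Quantification of conservatism

### 5.1 Size of the ambiguity set

The next proposition compares $\mathfrak C_{\rm lik}$ with the two asymptotic benchmarks. For a distribution $P$ on $\mathcal V$, let $K_P(v)$ be the infimum of $\mathrm{KL}(P\,\|\,P')$ over distributions $P'$ on $\mathcal V$ with mean $v$.

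**Proposition 1.** (i) *For every data set,*
$$\mathfrak C_{\rm lik}\subseteq\mathfrak E+\frac{q+5\tau}N(\mathcal V-\mathcal V).$$

*In (ii) and (iii), the observations are i.i.d. with law $P$, the weight $\tau\ge C_0d$ is fixed, and $N\to\infty$.*

(ii) *If $\alpha$ is fixed and the covariance of $P$ has rank $d$, then $\mathbb P(\mu\in\mathfrak C_{\rm lik})\to1-\alpha$. The same holds for $\mathfrak C_{\rm elp}$.*

(iii) *Let $\alpha=e^{-rN}$ with $r>0$, and let $v\in\mathcal V$. If $K_P(v)>r$, then almost surely $v\notin\mathfrak C_{\rm lik}$ for all large $N$. If $K_P(v)<r$, then any regions with coverage at least $1-e^{-rN}$ under all i.i.d. laws on $\mathcal V$ contain $v$ with probability tending to one.*

*Proof.* Part (i). Let $A$ be affine with $A(\mathcal V)=[0,1]$ and sample variance $\sigma^2$. Take $v\in\mathfrak K$. Let $\tilde P$ be the empirical distribution augmented by weight $\tau$ at the corresponding $v^0$. By Jensen's inequality and (13), every affine function $B$ that is positive on $\mathcal V$ satisfies
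$$\mathbb E_{\tilde P}\log B\le\frac q{2n}+\log B(v).\tag{18}$$
Let $\tilde m$ and $\tilde\sigma^2$ be the mean and variance of $A$ under $\tilde P$. Take $B=1+\lambda(A-\tilde m)$ with $0<\lambda<1$, and use $y-y^2/(2(1-\lambda))\le\log(1+y)\le y$ for $y\ge-\lambda$. This gives
$$\tilde m-A(v)\le\inf_{0<\lambda<1}\Big\{\frac q{2n\lambda}+\frac{\lambda\tilde\sigma^2}{2(1-\lambda)}\Big\}=\frac q{2n}+\tilde\sigma\sqrt{\frac qn}.$$
We have $\tilde m\ge A(\bar V)-\tau/N$ and $\tilde\sigma\le\sigma+\sqrt{\tau/N}$. Therefore
$$A(v)\ge A(\bar V)-\sigma\sqrt{q/N}-(q+2\tau)/N.$$
Adding the enlargement $3\tau/N$ and comparing support functions proves (i).

Part (ii). By the central limit theorem, the coverage of $\mathfrak E$, and of any $O(1/N)$ enlargement of it, tends to $1-\alpha$. Combine this with (i) and Theorem 2.

Part (iii). Here $q/(2n)\to r$. Almost surely, the augmented empirical distributions converge weakly to $P$, whatever $v^0$ is. If $v\in\mathfrak C_{\rm lik}$ infinitely often, a subsequence of the reweighted distributions in (13) converges to some $P'$ with mean $v$. Lower semicontinuity of relative entropy gives $\mathrm{KL}(P\|P')\le r$. This proves the first claim.

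For the second, choose $P'$ with mean $v$ and $\mathrm{KL}(P\|P')<r'<r$. Under $P$, the likelihood ratio of $P$ to $P'$ is at most $e^{r'N}$ with probability tending to one. The probability of excluding $v$ is thus at most $o(1)+e^{r'N}e^{-rN}$. $\square$

The last argument is the classical one behind the optimality theorem of [23]. The point here is that both limits are attained by a set that is valid at every $N$.

### 5.2 Necessity of a correction of order $d$

**Proposition 2.** *There is an absolute constant $c_0>0$ with the following property. Let $\mathcal V$ be the simplex, let $N=d+1$, and let the observations be independent and uniform on its vertices. If $\alpha$ is fixed and $0<\tau\le c_0d$, then $\mathbb P(\mu\in\mathfrak C_{\rm lik})\to0$ as $d\to\infty$.*

*Proof.* Let $T$ be Poisson with mean one. Then
$$\mathbb E[T\log T]=e^{-1}\sum_{j\ge2}\frac{\log j}{(j-1)!}>0.56 .$$
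Let $\gamma(j)$ be $j$ clipped to $[1/L,L]$. Fix $L$ so large that $\mathbb E[T\log\gamma(T)]-\log\mathbb E\gamma(T)>0.55$.

Let $N_j$ count the observations at vertex $j$, and apply (18) to $B(v)=\sum_j\gamma(N_j)v_j$. If $\mu\in\mathfrak C_{\rm lik}$, then
$$\frac1N\sum_jN_j\log\gamma(N_j)-\frac\tau N\log L\le\frac q{2N}+\frac nN\log\Big(\frac1N\sum_j\gamma(N_j)+\frac{3\tau L}N\Big).$$
The two averages converge in probability to $\mathbb E[T\log\gamma(T)]$ and $\mathbb E\gamma(T)$. Indeed, their means converge by the Poisson limit, and changing one observation changes them by at most a constant depending on $L$, divided by $N$. Also $q/(2N)\to1/2$. For small $c_0$, the displayed inequality therefore fails with probability tending to one. $\square$

### 5.3 Guarantees for DUPRO

Let $\mathcal V$ be the simplex. Let $\vartheta=\max_{x\in\mathfrak X}f(x)^T\mu$ be attained at $x^*$, and put $\hat\sigma(x)^2=f(x)^TSf(x)$.

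**Proposition 3.** *Use $\mathfrak C_{\rm lik}$ under the conditions of Theorem 2, with $\varepsilon=(q+5\tau)/N$, or use $\mathfrak C_{\rm elp}$ under those of Theorem 3, with $\varepsilon=12q/N$. With probability at least $1-\alpha$, every optimal solution $\hat x$ of (DUPRO) satisfies*
$$\hat\vartheta\le f(\hat x)^T\mu\le\vartheta\le\hat\vartheta+2\hat\sigma(x^*)\sqrt{q/N}+2\varepsilon .$$

*Proof.* The first two inequalities hold whenever $\mu\in\mathfrak C$. Since $f(x^*)\in[0,1]^I$, Proposition 1(i) or the definition of $\mathfrak C_{\rm elp}$ gives
$$|f(x^*)^T(v-\bar V)|\le\hat\sigma(x^*)\sqrt{q/N}+\varepsilon\quad\text{for all }v\in\mathfrak C.$$
Apply this to $\mu$ and to the worst-case $v$ for $x^*$. $\square$

In particular, under the conditions of Theorem 3, with probability at least $1-\alpha$,
$$\mathbb E[U(x;V)]\ge f(x)^T\bar V-\hat\sigma(x)\sqrt{\frac qN}-\frac{12q}N\quad\text{for all }x.$$
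The last term does not depend on $x$. A decision computed from the ordinary chi-square ellipsoid $\mathfrak E$ can therefore be kept, and only its reported value needs to be lowered.

## 6 Conclusions

For the mean of a bounded random vector and $\alpha\le1/2$, the chi-square threshold of Wilks' theorem is valid at every sample size after a correction worth $O(d)$ observations. This gives DUPRO an ambiguity set that has guaranteed coverage and matches both the central limit and large-deviation benchmarks. The same construction applies to any DRO model specified by finitely many bounded moments.

The results settle the order of the correction for this construction, but not its best constant. We have not evaluated $C_0$, and the proof would give a large value. The explicit margin of Theorem 3 is below one only when $N>12q$, which is about $284$ for $d=14$ and $\alpha=0.05$. It is therefore not yet informative at the sample sizes used in the experiments of [13]. Nor do we prove a finite-sample guarantee for their bootstrap set itself. Determining the smallest valid number of pseudo-observations remains open.
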